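\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mb}{\overline{\mathcal{M}}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Kh}{\widehat{\boldsymbol{K}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}

\title{\bf Approximating fractional SPDEs by sums of two Gaussian Markov random fields with logarithmic neighborhoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The covariance-based rational SPDE approach approximates a fractional Whittle--Mat\'ern field by a sum of $m$ independent Gaussian Markov random fields (GMRFs) on one mesh with $n$ nodes, where $m$ is of order $\log^2 n$. We ask how small such a sum can be if each precision matrix may be any matrix that only links nodes within $R$ mesh widths. For generalized Whittle--Mat\'ern fields on quasi-uniform meshes of convex polytopes in dimension $d=2,3$, we show that two GMRFs with $R=O(\log(n/\varepsilon))$ reproduce the law at the nodes within $\varepsilon$ in total variation. This holds for the mass-lumped finite element field and also for the exact field. For the finite element field, one can instead keep $R$ bounded and take $m=O(\log n\log\log n)$ for fixed $\varepsilon$. For fractional models with constant coefficients on uniform meshes of the unit cube, we prove that $mR$ must be at least of order $\log n$, that a single GMRF needs $R$ to be a power of $n$, and that the rational approach needs order $\log^2 n$ terms. In dimension one, the optimal order of $mR$ for these models is $\log^2 n$.
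\end{abstract}

\section{Introduction}\label{sec:intro}

The SPDE approach of \citet{lindgren2011} obtains sparse approximations of Mat\'ern fields by applying the finite element method (FEM) to
\begin{equation}\label{eq:spde}
L^\beta u=\mathcal{W}\quad\text{in }\D\subset\mathbb{R}^d,
\end{equation}
where $L$ is a second-order elliptic operator and $\mathcal{W}$ is white noise. The result is a Gaussian Markov random field (GMRF) when $2\beta\in\mathbb{N}$. For other values of $\beta$, \citet{bk2020} added a rational approximation of the fractional power. \citet{bsx2024} applied the rational approximation to the covariance operator, and found that the $n$ FEM weights then become a sum of independent GMRFs on the same mesh. This structure is what allows their method to be used in \texttt{R-INLA}.

With $m$ terms and mesh width $h$, their bound for the rational error is of order $h^{-d/2}e^{-2\pi\sqrt{\{2\beta\}m}}$, where $\{2\beta\}$ is the fractional part of $2\beta$. Matching the FEM error therefore takes order $\log^2n$ terms. The exponent comes from the theorem of \citet{stahl2003}, which is sharp. The same exponent appears in the method of \citet{bms2024} on intervals, and the same number of terms in the analysis of mass lumping by \citet{abs2026}. Weighted norms for choosing the rational function are studied by \citet{jkl2026}. In all these methods, the components are functions of one operator.

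Other sparse approximations have a different structure. \citet{rt2002} fit a single GMRF with a fixed neighborhood, and \citet{guinness2022} shows that the standard SPDE precision matrices do not in general approach inverse Mat\'ern covariances on grids. \citet{nychka2015}, \citet{katzfuss2017} and \citet{hhks2024} replace the FEM basis by a multiresolution basis. \citet{sso2021} obtain exponentially accurate sparse Cholesky factors, whose patterns include distant pairs of nodes, with proofs for operators of integer order.

The sum structure itself only requires the precision matrices to be sparse. The goal of this work is to determine how much it can do when nothing else is required, a question that, as far as we know, has not been considered. We allow $m$ arbitrary precision matrices that link nodes at most $R$ mesh widths apart, and measure the error in total variation. On quasi-uniform meshes of convex polytopes in dimensions two and three, we show that $m=2$ and $R=O(\log n)$ suffice, even for the exact field at the nodes. For the mass-lumped FEM field, we also show that bounded $R$ gives an error of order $h^{-C}e^{-cm/\log m}$, so the square root in the exponent is not a limitation of the sum structure. For constant coefficients, uniform meshes and $2\beta\notin\mathbb{N}$, we prove that the first result has the optimal order, that the number of terms in the second is optimal up to a factor $\log\log n$, and that no such gain exists in dimension one.

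The paper is organized as follows. Section~\ref{sec:overview} formulates the problem and explains the strategy, and Section~\ref{sec:model} gives the assumptions. Section~\ref{sec:multi} introduces a multiscale approximation, which is turned into sums of GMRFs in Section~\ref{sec:gmrf}. Lower bounds are given in Section~\ref{sec:lower}, and Section~\ref{sec:disc} contains a discussion. The proofs are collected in four appendices.

\section{Overview of the approximation strategy}\label{sec:overview}

Let $\bs s_1,\dots,\bs s_n$ be the mesh nodes and let $R\ge1$. A positive definite matrix $\bs Q$, or a centered GMRF with this precision matrix, has \emph{radius} $R$ if $Q_{ij}=0$ whenever $|\bs s_i-\bs s_j|>Rh$. Let $\M_R$ be the set of inverses of such matrices and $\Mb_R$ its closure. Both sets are invariant under positive rescaling of the individual coordinates. We consider approximations
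\begin{equation}\label{eq:sum}
\bs w=\sum_{i=1}^m\bs x_i,\qquad \bs x_i\sim N(\bs 0,\bs Q_i^{-1})\text{ independent},\qquad \bs Q_i^{-1}\in\M_R.
\end{equation}
The approximation of \citet{bsx2024} has this form with $R=\lceil2\beta\rceil$. For a target covariance matrix $\bs\Gamma$, the \emph{error} of \eqref{eq:sum} is the total variation distance between the law of $\bs w$ and $N(\bs 0,\bs\Gamma)$. It also bounds the distance between the two laws of any data generated from the nodal values, whatever the likelihood and the number of observations.

The strategy rests on the fact that the coarse scales of the field have few degrees of freedom in each block of nodes. A GMRF representing them has unused directions in every block. By giving these directions a very small variance, we can store auxiliary variables in them with almost no effect on the field. The auxiliary variables pass information between neighboring blocks, and so act as wires. When $d\ge2$, wires that belong to different scales can be laid beside each other, and one GMRF can carry all coarse scales. When $d=1$, every scale must pass through every block, which costs an additional factor $\log n$.

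\section{Whittle--Mat\'ern fields and FEM approximation}\label{sec:model}

Throughout, $d\in\{1,2,3\}$, $\beta>d/4$ and $\alpha=2\beta$. The symbols $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $\beta$, the domain, the operator and the quasi-uniformity constants. The mesh width $h$ is always assumed to be sufficiently small. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm and $\succeq$ is the positive semidefinite order.

\subsection{Model assumptions}

We use the setting of \citet{bsx2024}.

\begin{assumption}\label{as:D}
$\D\subset\mathbb{R}^d$ is a bounded open convex polytope.
\end{assumption}

\begin{assumption}\label{as:L}
$L$ is the self-adjoint operator associated with the form
\[
a_L(u,v)=\int_\D\bigl(\bs H\nabla u\cdot\nabla v+\kappa^2uv\bigr)\,dx
\]
on $H^1_0(\D)$ (Dirichlet case) or $H^1(\D)$ (Neumann case). The matrix function $\bs H$ is symmetric, Lipschitz and uniformly positive definite, and $\kappa\in L_\infty(\D)$. In the Neumann case, $\kappa$ is bounded below by a positive constant.
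\end{assumption}

The solution of \eqref{eq:spde} has covariance operator $L^{-\alpha}$, whose kernel $\varrho^\beta$ is continuous.

\subsection{Finite element approximation}

\begin{assumption}\label{as:FE}
The functions $\varphi_1,\dots,\varphi_n$ are the piecewise linear nodal basis functions of a triangulation of $\D$ with maximal element diameter $h$, taken from a shape-regular and quasi-uniform family. Their nodes are $\bs s_1,\dots,\bs s_n$. Boundary nodes are omitted in the Dirichlet case.
\end{assumption}

Thus $n\asymp h^{-d}$. Let $L_{ij}=a_L(\varphi_i,\varphi_j)$, and let $\widetilde{\bs C}$ be the diagonal lumped mass matrix with entries $\int_\D\varphi_i\,dx$. The matrix $\bs K=\widetilde{\bs C}^{-1/2}\bs L\widetilde{\bs C}^{-1/2}$ has radius one and spectrum in $[c,Ch^{-2}]$. Our two targets are
\[
\bs\Sigma=\bigl(\varrho^\beta(\bs s_i,\bs s_j)\bigr)_{i,j=1}^n
\qquad\text{and}\qquad
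\bs\Sigma_h=\widetilde{\bs C}^{-1/2}\bs K^{-\alpha}\widetilde{\bs C}^{-1/2}.
\]
The first belongs to the exact field and the second to the mass-lumped FEM field. The covariance-based rational approximation with $m$ terms replaces $\bs K^{-\alpha}$ by $r(\bs K)$, where
\begin{equation}\label{eq:rational}
r(\lambda)=\lambda^{-\lfloor\alpha\rfloor}\Bigl(r_0+\sum_{i=1}^{m-1}\frac{r_i}{\lambda+\sigma_i}\Bigr),\qquad r_i\ge0,\quad\sigma_i\ge0.
\end{equation}

\section{Multiscale approximation}\label{sec:multi}

Since $\D$ is convex, there is a bi-Lipschitz map from $\overline\D$ onto $[0,1]^d$. A \emph{cube of side} $\ell=2^{-j}$ is the preimage of a dyadic cube of that side, with faces assigned so that the cubes of one side partition $\overline\D$. Two cubes \emph{touch} if their closures intersect. We write $B^*$ for the union of the cubes that touch $B$ and have the same side, including $B$ itself. A cube of side $\ell\ge Ch$ contains between $c(\ell/h)^d$ and $C(\ell/h)^d$ nodes.

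A \emph{linear system} is a finite sequence of random variables
\begin{equation}\label{eq:system}
y_v=\sum_{v'<v}a_{vv'}y_{v'}+b_vZ_v,
\end{equation}
where $b_v\ge0$ and the $Z_v$ are independent standard Gaussian variables. We call $v'$ a \emph{parent} of $v$ if $a_{vv'}\ne0$. The system is a \emph{pyramid} of width $M$ and base $\ell_0$ if each variable is attached to a cube of side at least $\ell_0$ in such a way that:
\begin{itemize}
\item at most $M$ variables are attached to each cube;
\item the parents of a variable attached to $B$ are attached to cubes that touch $B$ and have the same side or twice that side.
\end{itemize}
Cubes of side $\ell_0$ are called base cubes. A random vector $\bs x\in\mathbb{R}^n$ is an \emph{output} of the pyramid if, for every base cube $B$ and $\bs s_i\in B$, the entry $x_i$ is a linear combination of variables attached to base cubes in $B^*$.

Let $g_t(x,y)$ be the kernel of $e^{-tL}$ in the exact case, and let $g_t(\bs s_i,\bs s_j)$ be the entries of $\widetilde{\bs C}^{-1/2}e^{-t\bs K}\widetilde{\bs C}^{-1/2}$ in the FEM case. Up to a constant factor, both targets have the form
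\begin{equation}\label{eq:heat}
\Gamma_{ij}=\int_0^\infty\omega(t)\,g_{2t}(\bs s_i,\bs s_j)\,dt
\end{equation}
with $\omega(t)=t^{\alpha-1}$. The following result is proved in Appendix~\ref{app:multi}.

\begin{proposition}\label{prop:multi}
Let Assumptions~\ref{as:D}--\ref{as:FE} hold, and let $\bs\Gamma$ be given by \eqref{eq:heat} with $0\le\omega(t)\le t^{\alpha-1}$. Let $p\in\mathbb{N}$ and let $\ell_0$ be a dyadic side with $ph\le\ell_0\le1$. Then there are independent centered Gaussian vectors $\bs x$ and $\bs\eta_B$, one for each base cube $B$, such that
\[
\Bigl\|\bs\Gamma-\Cov\Bigl(\bs x+\sum_B\bs\eta_B\Bigr)\Bigr\|\le Cn^Ce^{-cp}.
\]
Here $\bs\eta_B$ vanishes outside $B^*$, and $\bs x$ is an output of a pyramid of width $Cp^d$ and base $\ell_0$. The constants do not depend on $\omega$, $p$ or $\ell_0$.
\end{proposition}

\begin{remark}
Splitting a field into independent scales of finite range is a known technique \citep[see, e.g.,][]{bauerschmidt2013}. Passing a compressed description from one scale to the next is the principle behind the fast multipole method \citep{gr1987} and diffusion wavelets \citep{cm2006}. What we need is the precise width $Cp^d$, which is comparable to the number of nodes in a cube of side $ph$.
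\end{remark}

\section{GMRF representation}\label{sec:gmrf}

We now state the main results. Their proofs are given in Appendix~\ref{app:gmrf}.

\begin{proposition}\label{prop:two}
Let Assumptions~\ref{as:D}--\ref{as:FE} hold, let $\bs\Gamma\in\{\bs\Sigma,\bs\Sigma_h\}$ and let $0<\varepsilon\le1/2$. Then there is an approximation \eqref{eq:sum} with error at most $\varepsilon$, with $m=2$ and
\[
R\le\begin{cases}C\log(n/\varepsilon),&d=2,3,\\ C\log n\,\log(n/\varepsilon),&d=1.\end{cases}
\]
\end{proposition}

For $\bs\Gamma=\bs\Sigma$, this approximation has no FEM error at the nodes. The next result keeps the neighborhoods bounded.

\begin{proposition}\label{prop:bounded}
Let Assumptions~\ref{as:D}--\ref{as:FE} hold, with $d\in\{2,3\}$ and $2\beta\notin\mathbb{N}$. There is a constant $R_0$, independent of $h$, such that for every $m\ge2$ there are $\bs Q_1,\dots,\bs Q_m$ of radius $R_0$ with
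\begin{equation}\label{eq:rate}
\Bigl\|\bs\Sigma_h-\sum_{i=1}^m\bs Q_i^{-1}\Bigr\|\le Ch^{-C}e^{-cm/\log m}.
\end{equation}
Moreover, for $0<\varepsilon\le1/2$, the target $\bs\Sigma_h$ has an approximation \eqref{eq:sum} with error at most $\varepsilon$ whenever $m\ge2$, $R\ge R_0$ and
\[
mR\ge C\log(n/\varepsilon)\log\log(n/\varepsilon).
\]
\end{proposition}

\begin{remark}
The bound \eqref{eq:rate} also holds for the uniform distance between the corresponding covariance functions, since $\varphi_i\ge0$ and $\sum_i\varphi_i\le1$. It falls below any given power of $h$ for some $m=O(|\log h|\log|\log h|)$. The calibrations of \citet{bsx2024} and \citet{abs2026} use order $|\log h|^2$ terms.
\end{remark}

\section{Lower bounds}\label{sec:lower}

For the lower bounds we consider the following model.

\begin{assumption}\label{as:grid}
$\D=(0,1)^d$, $\bs H=\bs I$, and $\kappa>0$ is constant. The mesh is a uniform grid of spacing $h_0$, in which every grid cube is split into $d!$ simplices around its diagonal in direction $(1,\dots,1)$.
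\end{assumption}

\begin{proposition}\label{prop:lower}
Let Assumptions~\ref{as:D}--\ref{as:grid} hold, with $2\beta\notin\mathbb{N}$ and $\bs\Gamma\in\{\bs\Sigma,\bs\Sigma_h\}$. Every approximation \eqref{eq:sum} with error at most $1/2$ has the following properties.
\begin{enumerate}
\item[(i)] $mR\ge c\log n$ if $d\in\{2,3\}$, and $mR\ge c\log^2n$ if $d=1$.
\item[(ii)] If $m=1$, then $R\ge n^c$.
\item[(iii)] If $\bs\Gamma=\bs\Sigma_h$ and the approximation is given by \eqref{eq:rational}, then $m\ge c\log^2n$.
\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{app:lower}. For this model and any fixed $\varepsilon\le1/2$, Propositions~\ref{prop:two} and~\ref{prop:lower} show that the smallest possible value of $mR$ is of exact order $\log n$ when $d=2,3$, and $\log^2n$ when $d=1$. Two components attain this order, and one does not. When $d=2,3$, part (iii) shows that no choice of coefficients in \eqref{eq:rational} matches Proposition~\ref{prop:bounded}.

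\section{Discussion}\label{sec:disc}

In dimensions two and three, a sum of GMRFs on one mesh can be asymptotically much smaller than the sums obtained by rational approximation. This is a statement about what the structure \eqref{eq:sum} can represent, and we do not propose the constructions as practical algorithms. The constants are large, and the precision matrices are small perturbations of singular models. Their condition numbers in Proposition~\ref{prop:two} are polynomial in $n/\varepsilon$ (Remark~\ref{rem:cond}), but the exponent is large.

We do not know whether the factor $\log\log n$ is needed for bounded radius, or whether Proposition~\ref{prop:bounded} holds for the exact field. The lower bounds are proved only under Assumption~\ref{as:grid}, and extending them to unstructured meshes is another topic for future work.

\appendix

\section{Additional notation and heat kernel estimates}\label{app:heat}

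We treat both targets together. In the exact case, let $\mathcal H=L_2(\D)$ and $\Lambda=L$. In the FEM case, let $\mathcal H$ be the $L_2$-space on the nodes with masses $\widetilde C_{ii}$, and let $\Lambda=\widetilde{\bs C}^{-1}\bs L$. In both cases, $\Lambda\succeq cI$ is self-adjoint, $g_t$ is the kernel of $e^{-t\Lambda}$, and the total mass is at most $|\D|$. Multiplication by the indicator of $B$ is denoted by $1_B$. The orthogonal projection onto the functions that are constant on each cube of side $\rho$ is denoted by $\Pi_\rho$. A quantity is called \emph{negligible} if its norm is at most $Cn^Ce^{-cp}$.

In the exact case, $g_t$ is continuous on $\overline\D\times\overline\D$ by De Giorgi--Nash regularity, $e^{-tL}$ is a contraction on $L_\infty(\D)$, and
\begin{equation}\label{eq:gauss}
0\le g_t(x,y)\le Ct^{-d/2}e^{-c|x-y|^2/t},\qquad 0<t\le12.
\end{equation}
See \citet[Section~3.2]{davies1989} for Dirichlet conditions and for Neumann conditions on extension domains. The potential $\kappa^2$ only decreases the kernel.

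\begin{lemma}\label{lem:heat}
The following statements hold in both cases.
\begin{enumerate}
\item[(a)] If $p\ge1$, $ph\le\ell\le1$, $t\le12\ell^2/p$, and $x,y$ lie in cubes of side $\ell$ that do not touch, then $|g_t(x,y)|\le Cne^{-cp}$.
\item[(b)] $g_t(x,x)\le Cne^{-ct}$ for $t\ge h^2$.
\item[(c)] $\|v-\Pi_\rho v\|\le C\rho\|\Lambda^{1/2}v\|$ for every dyadic side $\rho$.
\item[(d)] $\bs\Sigma\succeq ch^{2\alpha-d}\bs I$ and $\bs\Sigma_h\succeq ch^{2\alpha-d}\bs I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $|x-y|\ge c\ell$, so the exact case follows from \eqref{eq:gauss}. In the FEM case we use Davies' method. Let $\bs\phi$ be diagonal with entries $\phi_i=\zeta|\bs s_i-y|$, where $0\le\zeta\le1/h$. The symmetric part of $e^{\bs\phi}\bs Ke^{-\bs\phi}$ has entries $K_{ij}\cosh(\phi_i-\phi_j)$. It differs from $\bs K\succeq0$ by at most $C\zeta^2$ in norm. Hence $\|e^{\bs\phi}e^{-t\bs K}e^{-\bs\phi}\|\le e^{C\zeta^2t}$, and
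\[
|g_t(x,y)|\le Cn\,e^{C\zeta^2t-\zeta|x-y|}.
\]
Now take $\zeta$ to be a small multiple of $p/\ell$.

(b) We have $g_{h^2}(x,x)\le Cn$, and the claim follows from $\Lambda\succeq cI$.

(c) In the FEM case, $\Pi_\rho=I$ if $\rho\le ch$. We may therefore assume there that $\rho>ch$, and we identify $v$ with its FEM function. For a cube $B$ of side $\rho$, let $U_B$ be the intersection of $\D$ with a ball of radius $C\rho$ that contains $B$ and, in the FEM case, all elements with a vertex in $B$. Let $\bar v$ be the mean of $v$ on the convex set $U_B$. Equivalence of norms on each element and the Poincar\'e inequality give
\[
\|1_B(v-\bar v)\|_{\mathcal H}\le C\|v-\bar v\|_{L_2(U_B)}\le C\rho\|\nabla v\|_{L_2(U_B)}.
\]
The sets $U_B$ have bounded overlap, so we can square and sum.

(d) The bound for $\bs\Sigma_h$ follows from $\|\bs K\|\le Ch^{-2}$. For $\bs\Sigma$, fix a node $\bs s_i$. Take $\psi=1$ in the Neumann case, and a smooth bump of radius $ch$ at $\bs s_i$ in the Dirichlet case. Then $0\le\psi\le1=\psi(\bs s_i)$ and $\|L\psi\|_\infty\le Ch^{-2}$, so
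\[
\int_\D g_t(\bs s_i,y)\,dy\ge(e^{-tL}\psi)(\bs s_i)\ge1-Cth^{-2}.
\]
By \eqref{eq:gauss}, a mass of at least $1/2$ lies within distance $C\sqrt t$ of $\bs s_i$ when $t\le ch^2$. The Cauchy--Schwarz inequality then gives $g_{2t}(\bs s_i,\bs s_i)\ge c't^{-d/2}$. The nodes are separated by a multiple of $h$. Thus, after decreasing $c$, \eqref{eq:gauss} bounds the off-diagonal row sums of $(g_{2t}(\bs s_i,\bs s_j))$ by $c't^{-d/2}/2$. Integrating over $t\le ch^2$ in \eqref{eq:heat} proves the claim, since the integrand is positive semidefinite for every $t$.
\end{proof}

By Pinsker's inequality, the total variation distance between $N(\bs0,\bs\Gamma)$ and $N(\bs0,\bs\Gamma')$ is at most $C\|\bs\Gamma^{-1/2}(\bs\Gamma'-\bs\Gamma)\bs\Gamma^{-1/2}\|_F$. By (d), a negligible covariance error therefore gives an error of at most $\varepsilon$ once $p\ge C\log(n/\varepsilon)$.

\section{Proof of Proposition~\ref{prop:multi}}\label{app:multi}

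\begin{lemma}\label{lem:rank}
Let $B$ be a cube of side $\ell\ge ph$, and let $t=\ell^2/p$. There is an orthogonal projection $P_B$ onto a space of functions supported in $B$, of rank at most $Cp^d$, such that $(1_B-P_B)e^{-t\Lambda}$ is negligible.
\end{lemma}

\begin{proof}
Let $T=e^{-(t/p)\Lambda}$ and $\chi=1_{B^*}$. By Lemma~\ref{lem:heat}(a), the operator
\[
1_BT^p-1_B(\chi T\chi)^p=\sum_{i=1}^p1_BT^i(1-\chi)(T\chi)^{p-i}
\]
is negligible. By Lemma~\ref{lem:heat}(c), $\|(I-\Pi_\rho)T\|\le C\rho p/\ell\le1/2$ for a dyadic $\rho\asymp\ell/p$. Since $\chi\Pi_\rho$ has rank at most $Cp^d$, the positive semidefinite operator $\chi T\chi$ has at most $Cp^d$ eigenvalues above $1/2$. Let $P_B$ project onto the span of the restrictions to $B$ of the corresponding eigenfunctions. Then $\|(1_B-P_B)(\chi T\chi)^p\|\le2^{-p}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:multi}]
Write $\ell_0=2^{-J}$. Cubes of side $2^j\ell_0$ are said to have level $j$, and we put $t_j=4^j\ell_0^2/p\ge h^2$. Let $W_t$ be a cylindrical Wiener process on $\mathcal H$, and write $dV_t=\omega(t)^{1/2}dW_t$. Define
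\[
v_j=\int_{3t_j}^\infty e^{-(t-t_j)\Lambda}\,dV_t,\qquad
w_i=\langle g_{t_0}(\bs s_i,\cdot),v_0\rangle+\int_0^{3t_0}\langle g_t(\bs s_i,\cdot),dV_t\rangle.
\]
Then $\Cov(\bs w)=\bs\Gamma$, and
\[
v_j=e^{-3t_j\Lambda}v_{j+1}+\int_{3t_j}^{12t_j}e^{-(t-t_j)\Lambda}\,dV_t.
\]
In the rest of the proof, random quantities are measured in mean square. Let $P_j$ be the sum of the projections $P_B$ of level $j$. By Lemma~\ref{lem:heat}(b), $v_j=e^{-t_j\Lambda}v_j'$ with $E\|v_j'\|^2\le Cn$. Hence $(I-P_j)v_j$ is negligible.

Set $\tilde v_J=P_Jv_J$. For each cube $B$ of level $j<J$, set
\begin{equation}\label{eq:recursion}
1_B\tilde v_j=P_B\Bigl(e^{-3t_j\Lambda}1_{B^*}\tilde v_{j+1}+\int_{3t_j}^{12t_j}e^{-(t-t_j)\Lambda}1_{B^*}\,dV_t\Bigr).
\end{equation}
By Lemma~\ref{lem:heat}(a), the parts of the kernels removed by $1_{B^*}$ are uniformly negligible, and hence negligible in Hilbert--Schmidt norm. The operator $\sum_BP_Be^{-3t_j\Lambda}1_{B^*}$ has norm at most $3^{d/2}$. Thus the norm $e_j$ of $v_j-\tilde v_j$ satisfies $e_j\le3^{d/2}e_{j+1}+Cn^Ce^{-cp}$. Since $J\le\log_2(1/h)$, it follows that $e_0$ is negligible.

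For a node $\bs s_i$ in the base cube $B$, and any base cube $B'$, define
\[
x_i=\langle g_{t_0}(\bs s_i,\cdot),1_{B^*}\tilde v_0\rangle,\qquad
(\bs\eta_{B'})_i=1_{\{B'\subset B^*\}}\int_0^{3t_0}\langle g_t(\bs s_i,\cdot),1_{B'}\,dV_t\rangle.
\]
These vectors are independent, because they use disjoint parts of the noise. By Lemma~\ref{lem:heat}(a) and (b), $\bs w-\bs x-\sum_B\bs\eta_B$ is negligible. As $E|\bs w|^2\le Cn^2$, so is the covariance error.

It remains to exhibit the pyramid. The noise on $B\times(3t_j,12t_j]$ enters \eqref{eq:recursion} only for the at most $3^d$ cubes of level $j$ that touch $B$. Its contributions are therefore generated by $Cp^d$ independent standard Gaussian variables, and the same is true of $\tilde v_J$. Attach these variables to $B$, together with the coordinates of $1_B\tilde v_j$ in an orthonormal basis of the range of $P_B$. By \eqref{eq:recursion}, this is a pyramid of width $Cp^d$ with output $\bs x$.
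\end{proof}

\section{Derivation of the GMRF representations}\label{app:gmrf}

If a square matrix $\bs A$ is block diagonal, let $\bs U$ be an orthogonal factor in its blockwise polar decomposition, and put $\bs A_\delta=\bs A+\delta\bs U$. This matrix has the same block structure, and $\|\bs A_\delta^{-1}\|\le1/\delta$.

Fix a side $\ell\ge h$, and call the cubes of this side \emph{cells}. A \emph{wiring} of a system \eqref{eq:system} assigns to each variable a set of cells, its wire, which is connected under touching and shares a cell with the wire of each parent. The \emph{load} is the largest number of wires that contain the same cell.

\begin{lemma}\label{lem:wire}
Suppose that the number of nodes in every cell is at least twice the load. Let each $x_i$ be a linear combination of variables whose wires contain the cell of $\bs s_i$. Then $\Cov(\bs x)\in\Mb_{C\ell/h}$.
\end{lemma}

\begin{proof}
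Choose a rooted spanning tree of each wire. Assign each parent $v'$ of $v$ to a cell $B(v,v')$ that lies on both wires. For every cell $B$ on the wire of $v$, introduce two variables. The first is
\[
y^\uparrow_{v,B}=\sum_{B'\text{ child of }B}y^\uparrow_{v,B'}+\sum_{v':\,B(v,v')=B}a_{vv'}\,y^\downarrow_{v',B}.
\]
The second is $y^\downarrow_{v,B}=y^\uparrow_{v,B}+b_vZ_v$ at the root, and is copied from each cell to its children in the tree. By induction, $y^\downarrow_{v,B}=y_v$ on the whole wire.

Store the variables of each cell at distinct nodes of that cell, and put zero at the other nodes. The resulting vector satisfies $\bs z=\bs N\bs z+\bs D\bs Z$, where $\bs Z$ is standard Gaussian, $\bs D\succeq0$ is diagonal, and $\bs N$ is nilpotent and only links touching cells. Further, $\bs x=\bs A\bs z$ with $\bs A$ block diagonal over the cells. The vector $\bs A_\delta(\bs I-\bs N)^{-1}(\bs D+\delta\bs I)\bs Z$ tends to $\bs x$ as $\delta\to0$. Its precision matrix
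\[
\bs A_\delta^{-\top}(\bs I-\bs N)^\top(\bs D+\delta\bs I)^{-2}(\bs I-\bs N)\bs A_\delta^{-1}
\]
only links cells that are at most two steps apart.
\end{proof}

The next lemma is where the dimension matters. Its layout is a variant of the H-tree from circuit design \citep[see][]{leiserson1980}. That thin conductors can produce nonlocal limits of local models is also known in homogenization \citep{cs2002}.

\begin{lemma}\label{lem:layout}
There is a constant $C_0\ge1$ with the following properties. Let $\bs x$ be an output of a pyramid of width $M\ge1$ and base $\ell_0$.
\begin{enumerate}
\item[(a)] If $d\ge2$ and $(\ell_0/h)^d\ge C_0M$, or if $d=1$ and $\ell_0/h\ge C_0M\log n$, then $\Cov(\bs x)\in\Mb_{C\ell_0/h}$.
\item[(b)] If $d\ge2$, $\ell_0/h\ge C_0M$, and $\bs x$ is supported on one node in each base cube, then $\Cov(\bs x)\in\Mb_C$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $d=1$, use the base cubes as cells, and give a variable attached to $B$ the wire $B^*$. The load is at most $CM\log n$, so Lemma~\ref{lem:wire} applies.

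Let $d\ge2$, and let $b\ge1$ be a power of two. Use cells of side $\ell_0/(2b)$, indexed by nonnegative integers $(z_1,\dots,z_d)$. A cube of level $j$ is $2^{j+1}b$ cells wide. Give the variables of each cube labels $a\in\{0,\dots,b-1\}$, using each label at most $\lceil M/b\rceil$ times. For a variable with label $a$ attached to a cube $B$ of level $j$, let the wire consist of the cells in $B^*$ with
\[
z_1\equiv2^jb+a\quad\text{or}\quad z_2\equiv2^jb+a\pmod{2^{j+1}b}.
\]
This is a union of full sections of a box in two different directions, so it is connected. If a parent is attached to $B'$, then $B^*\cap B'^*$ contains a cube of the same side as $B'$. In that cube we can choose $z_1$ to satisfy the condition for one wire, and $z_2$ to satisfy the condition for the other. Thus we have a wiring.

The congruence for $z_1$ determines $a$ as $z_1$ modulo $b$, and $j$ as the exponent of two in $\lfloor z_1/b\rfloor$. The same holds for $z_2$. Hence the load is at most $2\cdot3^d\lceil M/b\rceil$, whatever the number of levels.

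For (a), take $b=1$, and enlarge the wire of each variable attached to a base cube $B$ to all of $B^*$. The load is at most $3^{d+1}M$, and Lemma~\ref{lem:wire} applies if $C_0$ is large.

For (b), choose $b$ so that the cells have side $\asymp h$ and contain at least $4\cdot3^d+2$ nodes. Then $b\ge M$ if $C_0$ is large. Add each nonzero entry of $\bs x$ as a new variable, whose wire is its entire base cube. This wire meets those of its parents. The load is at most $2\cdot3^d+1$, and Lemma~\ref{lem:wire} applies again.
\end{proof}

We next exchange components for radius. The proof conditions on separators, as in nested dissection \citep{george1973}.

\begin{lemma}\label{lem:merge}
A sum of $k$ matrices in $\Mb_R$ is a limit of sums of two matrices in $\M_{CkR}$.
\end{lemma}

\begin{proof}
It suffices to consider independent GMRFs $\bs x_1,\dots,\bs x_k$ of radius $R$. Partition the domain into cubes of side $\ell$, and let $S$ be the set of nodes within distance $Rh$ of a node in another cube. Each cube contains at most $CR(\ell/h)^{d-1}$ nodes of $S$. We can therefore choose $\ell\asymp kRh$ so that these form a fraction of at most $1/k$ of the nodes in each cube, and so that nodes within distance $Rh$ lie in touching cubes. If this requires $\ell>1$, every positive definite matrix has radius $CkR$ and the claim is trivial.

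A node outside $S$ only has neighbors in its own cube. Conditioning on $S$ thus gives $\bs x_i=\bs A_i\bs x_{i,S}+\bs\zeta_i$, where $\bs\zeta_i$ is independent of $\bs x_{i,S}$, and both $\bs A_i$ and $\Cov(\bs\zeta_i)$ are block diagonal over the cubes. The precision matrix of $\bs x_{i,S}$ is a Schur complement, which differs from $(\bs Q_i)_{SS}$ by a block diagonal matrix.

Store the entries of $\bs x_{1,S},\dots,\bs x_{k,S}$ at distinct nodes of their own cubes, and put independent standard Gaussian variables at the other nodes. This gives a GMRF $\bs z$ whose precision matrix only links touching cubes. Moreover, $\sum_i\bs x_i=\bs A\bs z+\sum_i\bs\zeta_i$ with $\bs A$ block diagonal. Both $\Cov(\bs A_\delta\bs z)$ and $\sum_i\Cov(\bs\zeta_i)+\delta\bs I$ belong to $\M_{C\ell/h}$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $p=\lceil C\log(n/\varepsilon)\rceil$, and let $M=Cp^d$ be the width in Proposition~\ref{prop:multi}. Take the smallest power of two $\ell_0\ge ph$ that satisfies the condition in Lemma~\ref{lem:layout}(a). Then $\ell_0/h$ is of the order claimed for $R$. If $\ell_0>1$, the radius imposes no restriction and we are done.

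Otherwise, apply Proposition~\ref{prop:multi}. By Lemma~\ref{lem:layout}(a), $\Cov(\bs x)\in\Mb_{C\ell_0/h}$. Divide the base cubes into $3^d$ classes according to their indices modulo three. Within a class, the sets $B^*$ are disjoint. The sum of the corresponding $\bs\eta_B$ thus has a block diagonal covariance matrix, which belongs to $\Mb_{C\ell_0/h}$. Lemma~\ref{lem:merge} with $k=3^d+1$ now gives two GMRFs whose sum has negligible covariance error.
\end{proof}

\begin{remark}\label{rem:cond}
The two precision matrices and their inverses can be chosen with norms at most $(n/\varepsilon)^C$. The coefficients of the pyramid are at most $n^C$, and the maps between consecutive levels have norm at most $3^{d/2}$. A unit change in one variable therefore changes the later ones by at most $n^C$. Hence $\bs A$, $\bs D$, $\bs N$ and $(\bs I-\bs N)^{-1}$ in Lemma~\ref{lem:wire} have norms at most $n^C$. The perturbation there changes the covariance by at most $n^C\delta$, and gives a precision matrix of norm at most $n^C\delta^{-4}$. To the block diagonal terms we add $\delta\bs I$. The matrices in Lemma~\ref{lem:merge} are bounded by polynomials in the norms of the $\bs Q_i$ and their inverses. Both perturbation parameters can therefore be taken as powers of $\varepsilon/n$.
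\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
Write $\alpha=k+\theta$ with $k\in\mathbb{N}$ and $0<\theta<1$. Note that $k\ge1$, since $\alpha>d/2\ge1$. Let $\Kh=ch^2\bs K$, with $c$ chosen so that $\|\Kh\|\le1$. Then
\[
\Kh^{-\alpha}=\int_0^\infty\bs Q_\sigma^{-1}\,\mu(d\sigma),\qquad
\bs Q_\sigma=\Kh^k(\Kh+\sigma\bs I),\qquad
\mu(d\sigma)=\frac{\sin\pi\theta}{\pi}\,\sigma^{-\theta}d\sigma.
\]
We show that, for every large integer $p$, this matrix is a sum of $O(p\log p)$ elements of $\Mb_C$ and a negligible term.

\emph{Step 1: shifts away from zero.} Let $0<\sigma_*\le1$, and let $\mu'$ be the restriction of $\mu$ to a Borel subset of $[\sigma_*,\infty)$. Split $[\sigma_*,2]$ into $O(\log(2/\sigma_*))$ intervals, each contained in some $[a,2a]$. On each of them, use the $p$-point Gauss rule for $\mu'$, which has positive weights. The function $\sigma\mapsto\bs Q_\sigma^{-1}$ is analytic and bounded by $n^C$ on $\operatorname{Re}\sigma\ge0$. Its Taylor expansion at $3a/2$ shows that the quadrature error is at most $n^C3^{-p}$ times the mass of the interval.

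On $(2,\infty)$, write $\bs Q_\sigma^{-1}=\sigma^{-1}\Kh^{-k}(\bs I+\Kh/\sigma)^{-1}$, and use the Gauss rule in the variable $1/\sigma$ for the finite measure $\sigma^{-1}\mu'$. The geometric series shows that the error is negligible. Thus $\int\bs Q_\sigma^{-1}d\mu'$ requires $O(p\log(2/\sigma_*))$ terms of radius $k+1$.

\emph{Step 2: conditioning on a sparse set of nodes.} Let $M=Cp^d\ge p$ exceed the width in Proposition~\ref{prop:multi} by at least $3^d$. Let $\ell_0$ be the smallest power of two with $\ell_0\ge C_0Mh$. If $\ell_0>1$, then $\log n\le C\log p$. In that case we use Step 1 with $\sigma_*=\lambda_{\min}(\Kh)/2$, together with one more Gauss rule on $[0,\sigma_*]$, and we are done.

Assume that $\ell_0\le1$. Let $S$ contain one node from each base cube, and let $F$ contain the remaining nodes. Conditioning on $S$ gives
\begin{equation}\label{eq:cond}
\bs Q_\sigma^{-1}=\bs G_\sigma+\bs E_\sigma(\bs Q_\sigma^{-1})_{SS}\bs E_\sigma^\top,
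\end{equation}
where
\[
\bs G_\sigma=\begin{pmatrix}\bs0&\bs0\\ \bs0&[(\bs Q_\sigma)_{FF}]^{-1}\end{pmatrix},\qquad
\bs E_\sigma=\begin{pmatrix}\bs I\\-[(\bs Q_\sigma)_{FF}]^{-1}(\bs Q_\sigma)_{FS}\end{pmatrix}.
\]
Clearly $\bs G_\sigma\in\Mb_{k+1}$.

If $v$ vanishes on $S$, then $|\Pi_{\ell_0}v|$ on a base cube equals $|v-\Pi_{\ell_0}v|$ at its selected node. Hence $\|v\|^2\le C(\ell_0/h)^d\|v-\Pi_{\ell_0}v\|^2$, and Lemma~\ref{lem:heat}(c) gives $\Kh_{FF}\succeq c(h/\ell_0)^{d+2}\bs I$. Jensen's inequality then gives $(\Kh^{k+1})_{FF}\succeq8\tau\bs I$ for some $\tau$ with $p^{-C}\le\tau\le1/8$. Consequently, $\bs G_\sigma$ and $\bs E_\sigma$ are analytic and bounded by $C/\tau$ on the disc $|\sigma|\le4\tau$.

\emph{Step 3: interpolation.} Let $\sigma_j=\tau\sin^2(j\pi/(2p))$, $0\le j\le p$, be the Chebyshev points of $[0,\tau]$, with Lagrange polynomials $l_j$. The points are separated by at least $\tau/p^2$. The discrete cosine expansion of $l_j$ gives $|l_j|\le2$ on $[0,\tau]$, and Markov's inequality gives $|l_j'|\le4p^2/\tau$. Put $\eta=p^{-16}$ and
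\[
I_0=[0,\tau\eta^{3/(2-2\theta)}],\qquad I_j=[\sigma_j-\tau\eta,\sigma_j]\quad(1\le j\le p),\qquad I=\bigcup_{j=0}^pI_j.
\]
By Step 1, the complement of $I$ requires $O(p\log p)$ terms.

For fixed $\sigma\in I$, interpolate $\zeta\mapsto\bs G_\zeta+\bs E_\zeta(\bs Q_\sigma^{-1})_{SS}\bs E_\zeta^\top$ at the points $\sigma_j$, and evaluate at $\zeta=\sigma$. Hermite's integral formula on $|\zeta|=4\tau$ bounds the error by $n^C3^{-p}$. By \eqref{eq:cond}, the integral $\int_I\bs Q_\sigma^{-1}d\mu$ therefore differs negligibly from
\begin{equation}\label{eq:interp}
\sum_{j=0}^p\Bigl(\int_Il_j\,d\mu\Bigr)\bs G_{\sigma_j}+\sum_{j=0}^p\bs E_{\sigma_j}f_j(\Kh)_{SS}\bs E_{\sigma_j}^\top,\qquad
f_j(\lambda)=\int_I\frac{l_j(\sigma)\,\mu(d\sigma)}{\lambda^k(\lambda+\sigma)}.
\end{equation}

\emph{Step 4: positivity.} We claim that
\begin{equation}\label{eq:pos}
\int_Il_j\psi\,d\mu\ge0
\end{equation}
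whenever $\psi>0$ is nonincreasing and $\sigma\psi(\sigma)$ is nondecreasing. By scaling, we may assume that $\tau=1$, $\psi(1)=1$ and $d\mu=\sigma^{-\theta}d\sigma$. Then $1\le\psi(\sigma)\le1/\sigma$ on $(0,1]$.

We have $l_j\ge1/2$ on $I_j$. This interval thus contributes at least $\eta/2$ if $j\ge1$, and at least $\eta^{3/2}/2$ if $j=0$. On $I_i$ with $i\ne j$, we have $|l_j(\sigma)|\le4p^2|\sigma-\sigma_i|$. Since $\sigma\ge1/(2p^2)$ on $I_i$ for $i\ge1$, the intervals with $i\notin\{0,j\}$ together contribute at most $16p^7\eta^2=16\eta^{3/2}/p$ in absolute value. If $j\ge1$, the interval $I_0$ contributes at most $4p^2\eta^{3/2}/(1-\theta)=4p^{-6}\eta/(1-\theta)$. This proves \eqref{eq:pos} for large $p$.

Taking $\psi=1$ shows that the weights in the first sum of \eqref{eq:interp} are nonnegative. Next, $\lambda^{-k}(\lambda+\sigma)^{-1}=\int_0^\infty e^{-t\lambda}\psi_t(\sigma)\,dt$, where
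\[
\psi_t(\sigma)=\int_0^t\frac{(t-r)^{k-1}}{(k-1)!}e^{-\sigma r}dr
=\frac1\sigma\int_0^{\sigma t}\frac{(t-r/\sigma)^{k-1}}{(k-1)!}e^{-r}dr.
\]
These two expressions show that \eqref{eq:pos} applies to $\psi_t$. Hence $f_j$ is the Laplace transform of a nonnegative function. Since $|l_j|\le2$, this function is at most $2\int\psi_t\,d\mu=Ct^{\alpha-1}$.

\emph{Step 5: representation.} After rescaling by factors polynomial in $n$, Proposition~\ref{prop:multi} applies to $f_j(\Kh)$. The restriction of $\bs\eta_B$ to $S$ has at most $3^d$ nonzero entries, so it can be generated by $3^d$ further variables attached to $B$. We obtain an output $\bs y$ of a pyramid of width $M$ such that $\bs y_F=\bs0$ and $\Cov(\bs y_S)-f_j(\Kh)_{SS}$ is negligible. By Lemma~\ref{lem:layout}(b), $\Cov(\bs y)\in\Mb_C$.

The map $\bs T\bs x=(\bs x_S,(\bs Q_{\sigma_j}\bs x)_F)$ is invertible, only links nodes within distance $(k+1)h$, and satisfies $\bs T^{-1}\bs y=\bs E_{\sigma_j}\bs y_S$. Applying $\bs T^{-1}$ changes a precision matrix $\bs Q$ into $\bs T^\top\bs Q\bs T$, and so increases the radius by at most $2(k+1)$. Thus each of the $2(p+1)$ terms in \eqref{eq:interp} differs negligibly from an element of $\Mb_C$.

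We have used $O(p\log p)$ terms in total. Choosing $p=\lfloor cm/\log m\rfloor$ and undoing the scaling gives \eqref{eq:rate}. The bound is trivial for bounded $m$, and a term can be split into equal parts to obtain exactly $m$ terms. For the last claim, take $p=\lceil C\log(n/\varepsilon)\rceil$, divide the terms evenly into $\lfloor m/2\rfloor$ groups, and apply Lemma~\ref{lem:merge} to each group. The resulting radius is at most $C(1+p\log p/m)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We index the nodes by their integer grid coordinates. In the FEM case, put $\Kh=h_0^2\bs K$ and $\widehat{\bs\Gamma}=\Kh^{-\alpha}$. In the exact case, put $\widehat{\bs\Gamma}=h_0^{d-2\alpha}\bs\Sigma$. These rescalings change neither radii nor errors. For $\xi\in[-\pi,\pi]^d$, let $\lambda(\xi)=\sum_i(2-2\cos\xi_i)$, and define, in the two cases respectively,
\[
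f(\xi)=\lambda(\xi)^\alpha\qquad\text{and}\qquad f(\xi)=\Bigl(\sum_{j\in\mathbb{Z}^d}|\xi+2\pi j|^{-2\alpha}\Bigr)^{-1}.
\]
Let $\gamma(x)=(2\pi)^{-d}\int f(\xi)e^{ix\cdot\xi}d\xi$ for $x\in\mathbb{Z}^d$.

\begin{lemma}\label{lem:lattice}
We have $\|\widehat{\bs\Gamma}^{-1}\|\le C$. For nodes $x,y$ located in $[1/4,3/4]^d$, we have $|(\widehat{\bs\Gamma}^{-1})_{xy}-\gamma(x-y)|\le Cn^{-c}$.
\end{lemma}

\begin{proof}
In the FEM case, let $\Kh_0$ be the matrix obtained with $\kappa=0$, so that $\|\Kh-\Kh_0\|\le Ch^2$. For positive semidefinite matrices and $0<\theta<1$, one has $\|\bs A^\theta-\bs B^\theta\|\le\|\bs A-\bs B\|^\theta$. Hence $\|\Kh^\alpha-\Kh_0^\alpha\|\le Cn^{-c}$. On the interior nodes, $\Kh_0$ agrees with the lattice Laplacian, whose symbol is $\lambda$. By Jackson's theorem, $t^\alpha$ is within $Ch^{1/2}$, on both spectra, of a polynomial of degree at most $1/(8h_0)$. The entries of this polynomial in $\Kh_0$ at the stated nodes are unaffected by the boundary, which proves the claim.

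In the exact case, we use the method of images \citep[see][]{khristenko2019}. It shows that $\widehat{\bs\Gamma}\bs W$ acts as a convolution on the $(2/h_0)$-periodic sequences that are even (Neumann) or odd (Dirichlet) in each coordinate. Here $\bs W$ is diagonal, with one factor $1/2$ for each face of $\D$ containing the node. The symbol of the inverse convolution is
\[
\Bigl(\sum_{j\in\mathbb{Z}^d}(\kappa^2h_0^2+|\xi+2\pi j|^2)^{-\alpha}\Bigr)^{-1}.
\]
Since $2\alpha>1$, it is bounded and Lipschitz in $(\kappa h_0,\xi)$. Both this symbol and $f$ are therefore within $Ch$ of one trigonometric polynomial of degree at most $1/(8h_0)$ that is even in each variable. We conclude as before.
\end{proof}

Let $U=\{-\ell,\dots,\ell-1\}^d$ and $S=\{0,\dots,\ell-1\}^d$, where $\ell$ is now an integer.

\begin{lemma}\label{lem:hankel}
For large $a$, we have $|\gamma(a,0,\dots,0)|\ge ca^{-d-2\alpha}$. For large integers $q$ and $\ell\ge e^{6q}$, the number of singular values of $(\gamma(x-y))_{x\in S,\,y\in U\setminus S}$ that exceed $e^{-Cq}$ is at least $cq\ell^{d-1}$ if $d\ge2$, and at least $q^2$ if $d=1$.
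\end{lemma}

\begin{proof}
Write $\xi=(\xi_1,\xi')$. The periodic function $f$ is real analytic away from the origin. Near the origin, $f=X^\alpha/(1+X^\alpha\phi)$. Here $X=\lambda(\xi)$ and $\phi=0$ in the FEM case. In the exact case, $X=\xi_1^2+|\xi'|^2$, and $\phi$ is the sum over $j\neq0$, which is analytic and even in $\xi_1$.

Hence, for a small fixed $\delta>0$, the function $f$ extends boundedly and analytically in $\xi_1$ to $0<\operatorname{Im}\xi_1\le\delta$, apart from the slit of points $\xi_1=it$ where $X\le0$. On the slit, $\phi$ is real. Shifting the contour gives, uniformly in $\xi'$ and for integers $a\ge1$,
\begin{equation}\label{eq:cut}
\frac1{2\pi}\int_{-\pi}^\pi f(\xi)e^{ia\xi_1}d\xi_1=-\frac{\sin\pi\alpha}{\pi}\int_0^\delta e^{-at}w(t,\xi')\,dt+O(e^{-\delta a}).
\end{equation}
Here $w=|X|^\alpha/\bigl|1+|X|^\alpha e^{i\pi\alpha}\phi\bigr|^2$ on the slit, and $w=0$ elsewhere. Thus $w\ge0$, and $w\ge ct^{2\alpha}$ for $|\xi'|\le t/2$. Since $\sin\pi\alpha\ne0$, integration over $\xi'$ proves the first claim.

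Let $a_0=Aq$, where $A$ is a large integer. Consider the rows $(a,x')$ and the columns $(-a_0-b,y')$, with $0\le a,b<q'$ and $x',y'\in\{0,\dots,\ell-1\}^{d-1}$. By \eqref{eq:cut}, this submatrix is within $Ce^{-\delta Aq}$ in norm of a fixed nonzero multiple of the positive semidefinite matrix $\bs B$ defined by
\[
\bs v^\top\bs B\bs v=\int_0^\delta\!\!\int e^{-a_0t}w(t,\xi')\Bigl|\sum_{a,x'}v_{a,x'}e^{-at}e^{ix'\cdot\xi'}\Bigr|^2d\xi'\,dt.
\]

If $d\ge2$, take $q'=q$, and restrict the integral to $\delta/4\le t\le\delta/2$ and $|\xi'|\le\delta/8$. On a fixed interval, the $L_2$-norm of a polynomial of degree below $q$ is at least $e^{-Cq}$ times the norm of its coefficients, as one sees by expanding in Legendre polynomials. Therefore
\[
\bs B\succeq e^{-\delta Aq/2-Cq}\,\bs I_q\otimes\bs T,
\]
where $C$ does not depend on $A$, and $\bs T$ is the Toeplitz matrix whose symbol is the indicator of $|\xi'|\le\delta/8$. The eigenvalues of $\bs T$ lie in $[0,1]$, and their sum is a fixed positive multiple of $\ell^{d-1}$. Hence at least $c\ell^{d-1}$ of them exceed $c$. Choosing $A$ large proves the claim.

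If $d=1$, take $q'=\lceil e^{5q}\rceil$. Substitute $z=e^{-t}=\tanh u$, and put $\bs k(u)=\sqrt{1-z^2}\,(z^a)_{0\le a<q'}$. For $u\in[q,2q]$ and large $q$, we have $e^{-4q}\le t\le\delta$ and $e^{-a_0t}\ge1/2$. Thus
\[
\bs B\succeq e^{-Cq}\int_0^{1/q}\sum_{j=0}^{q^2-1}\bs k(u_j)\bs k(u_j)^\top dr,\qquad u_j=q+r+j/q,
\]
again with $C$ independent of $A$. The inner product $\bs k(u_i)^\top\bs k(u_j)$ differs from $\sech((i-j)/q)$ by at most $\exp(-e^q)$. By Poisson summation, the symbol of the latter Toeplitz matrix is
\[
\pi q\sum_{j\in\mathbb{Z}}\sech\bigl(\pi q(\xi+2\pi j)/2\bigr)\ge\pi q\,e^{-\pi^2q/2}.
\]
For each $r$, the sum under the integral therefore has $q^2$ eigenvalues of size at least $e^{-5q}$. Let $\bs\Pi$ project onto the orthogonal complement of the first $q^2-1$ eigenvectors of $\bs B$, ordered by decreasing eigenvalue. Then
\[
q'\lambda_{q^2}(\bs B)\ge\tr(\bs\Pi\bs B)\ge e^{-Cq}q^{-1}e^{-5q}.
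\]
Choosing $A$ large completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\bs P=(\sum_i\bs Q_i^{-1})^{-1}$ after rescaling, and let $\rho_j$ be the eigenvalues of $\widehat{\bs\Gamma}^{1/2}\bs P\widehat{\bs\Gamma}^{1/2}$. The Hellinger affinity is at least one minus the total variation distance, so
\[
\prod_j\Bigl(\frac{2\sqrt{\rho_j}}{1+\rho_j}\Bigr)^{1/2}\ge\frac12.
\]
This confines the $\rho_j$ to a fixed compact subset of $(0,\infty)$. Taking logarithms then gives $\sum_j(\rho_j-1)^2\le C$. By Lemma~\ref{lem:lattice},
\begin{equation}\label{eq:frob}
\|\bs P-\widehat{\bs\Gamma}^{-1}\|_F\le C.
\end{equation}

Take $\ell=\lfloor n^{c_1}\rfloor$ with $c_1$ small. The nodes in $[1/4,3/4]^d$ contain at least $cn/\ell^d$ disjoint translates of $U$. On one of them, the principal submatrix of $\bs P-\widehat{\bs\Gamma}^{-1}$ has norm at most $C(\ell^d/n)^{1/2}$. Identify this translate with $U$. Lemma~\ref{lem:lattice} gives a constant $c_2>0$ such that
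\begin{equation}\label{eq:box}
\bigl\|\bs P_{UU}-(\gamma(x-y))_{x,y\in U}\bigr\|\le n^{-c_2}.
\end{equation}
By Lemma~\ref{lem:hankel}, $\bs P$ therefore has a nonzero entry between nodes that are at least $n^c$ grid steps apart. This proves (ii).

The block inversion formula shows that $\rank\bs A_{S,S^c}=\rank(\bs A^{-1})_{S,S^c}$ for every positive definite $\bs A$. Applying this twice gives
\[
\rank\bs P_{S,S^c}\le\sum_{i=1}^m\rank(\bs Q_i)_{S,S^c}\le CmR\,\ell^{d-1},
\]
because only rows within distance $Rh$ of $S^c$ contribute. Take $q=\lfloor c\log n\rfloor$, with $c$ so small that $e^{6q}\le\ell$ and $e^{-Cq}>n^{-c_2}$. By Lemma~\ref{lem:hankel} and \eqref{eq:box}, the same rank is at least $cq\ell^{d-1}$ if $d\ge2$, and at least $q^2$ if $d=1$. This proves (i), and also (iii) for $d=1$.

It remains to prove (iii) for $d\ge2$. Here $\bs P=\psi(\Kh)$, where $\psi$ is a nonnegative and nondecreasing rational function on $[0,\infty)$ of degree at most $m+\lfloor\alpha\rfloor$. The restriction of $\Kh_0$ to the interior nodes has eigenvalues $\lambda(\pi h_0j)$, $j\in\{1,\dots,h_0^{-1}-1\}^d$, and there are $O(n^{1-1/d})$ boundary nodes. Let $\delta=n^{-c_3}$ with $c_3$ small. Since $\lambda$ is Lipschitz with range $[0,4d]$, interlacing shows that each subinterval of $[0,5]$ of length $\delta$ contains at least $c\delta^dn-Cn^{1-1/d}\ge n^{1/2}$ eigenvalues of $\Kh$.

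By \eqref{eq:frob}, each such interval contains a point $t$ with $|\psi(t)-t^\alpha|\le Cn^{-1/4}$. Monotonicity and nonnegativity then give $|\psi(t)-t^\alpha|\le n^{-c}$ on all of $[0,4]$. The one-dimensional Toeplitz matrices with symbols $\psi(2-2\cos\xi)$ and $(2-2\cos\xi)^\alpha$ thus differ by at most $n^{-c}$ in norm. By Kronecker's theorem, the off-diagonal Hankel block of the first has rank at most $2(m+\lfloor\alpha\rfloor)$, which bounds the degree of its symbol as a rational function of $e^{i\xi}$. Lemma~\ref{lem:hankel} in dimension one, with $q$ a small multiple of $\log n$, now gives $m\ge c\log^2n$.
\end{proof}

\end{document}
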